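# Instance-Optimal Active Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning spends a sampling budget on source tasks in order to solve a target task that has little data. Existing algorithms for a list of sources sample all of them, and it has not been known how many samples a given list requires. We answer this question for linear representations with Gaussian inputs. One variational quantity characterizes the source sample complexity of every list and target, in a local minimax sense, up to logarithmic factors and the square of the representation dimension. The upper bound comes from a polynomial-time algorithm that needs no task diversity and whose cost does not depend on the number of sources. The lower bound holds for all adaptive learners. When source quality is heavy-tailed, the characterization shows that active sampling improves the exponent of the learning curve. We also prove that no constant number of sampling epochs can be near-optimal.

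## 1 Introduction

Pretraining on source tasks can reduce a target problem with $d$ inputs to one with $K\ll d$ features. Chen, Du and Jamieson (2022) asked how to divide the pretraining budget among the sources. In their motivating example each source is a search term, so even one pass over the available data is infeasible. They proposed a loop that samples a little, estimates a relevance vector $\nu$, and samples again according to the estimate.

Their algorithm and its refinement by Wang et al. (2023) take at least order $d$ samples from each of the $M$ sources, which is impossible for a list of search terms. In that regime the sample complexity includes the cost of *finding* useful sources. This cost changes during learning, because a better representation recognizes good sources more cheaply, and those sources improve the representation in turn.

We pursue two goals.

1. For each list of sources and each target, determine the smallest risk attainable with a given budget, and attain it without knowing the list.
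2. Determine whether the loop is necessary, or whether a few rounds of estimating and sampling always suffice.

### 1.1 Our contributions

- In Section 3 we define a *trap*, a state of knowledge that cannot be escaped within the budget. The largest target error of a trap is denoted $\rho(N)$.
- In Section 4 we prove that $\rho$ governs every instance. No learner with $N$ samples has local minimax risk below $c\rho(CN)$. One algorithm attains $O(\rho(N))+\widetilde O(K/n_0)$ with $\widetilde O(K^2N)$ samples, where $n_0$ is the target sample size. The hidden logarithms do not involve $M$.
- In Section 5 we study source strengths with tail exponent $\beta>2$. Past a threshold, $\rho(N)$ decays like $N^{-\beta/(\beta-2)}$, whereas passive sampling is limited to $N^{-1}$. For $\beta=4$, a learner with $r$ epochs loses a factor of about $d^{1/(4r-2)}$.

### 1.2 Related work

Passive multi-task representation learning is analyzed by Du et al. (2021), Tripuraneni et al. (2021) and Cai et al. (2026). Hanneke and Xu (2026) and Chakraborty and Maity (2026) study adaptation to unknown relevance when the data are already given.

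For active sampling, Wang et al. (2023) improve the bound of Chen et al. (2022) to $\widetilde O(K(d+M)\|\nu\|_1^2\varepsilon^{-2})$, plus a burn-in for each source that depends on task diversity. Their lower bounds concern specified sampling rules. Chen et al. (2023) treat task spaces with known descriptors. Xu and Tewari (2022) schedule tasks to maximize diversity, after order $d$ samples from each. To our knowledge, no earlier work characterizes individual instances or removes the dependence on $M$.

Our point of view follows work on bandits with many arms (Jamieson et al., 2016; Katz-Samuels and Jamieson, 2020). There, sampling one arm does not make other arms cheaper to test. Several of our tools are also borrowed:

- The dyadic screening schedule comes from that literature and from Hyperband (Li et al., 2018).
- Enclosing ellipsoids and determinant doubling come from optimal design and spanners (Elfving, 1952; Awerbuch and Kleinberg, 2008).
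- Testing a column before acquiring it appears in Krishnamurthy and Singh (2013).
- The $\sqrt d$ cost of detection is classical (Ingster et al., 2010). Its reduction by side information resembles likelihood-free testing (Gerber and Polyanskiy, 2024).
- Our simulation argument is a sequential form of Gaussian data fission (Leiner et al., 2025).

Haghtalab et al. (2025) study rounds of adaptivity in multi-distribution learning. Sorscher et al. (2022) show that pruning individual examples can alter scaling laws.

## 2 Preliminaries

**Problem setup.** Task $0$ is the target and tasks $1,\dots,M$ are sources. A sample from task $m$ is
$$x\sim\mathcal N(0,I_d),\qquad y=\langle Bw_m,x\rangle+\sigma_m\xi,\qquad \xi\sim\mathcal N(0,1),$$
with $\xi$ independent of $x$. The matrix $B\in\mathbb R^{d\times K}$ has orthonormal columns. We call $w_m$ a head and $\mathcal L=((w_m,\sigma_m))_{m=1}^M$ the list, and we write $W=[w_1,\dots,w_M]$.

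A learner receives $n_0$ target samples, with $n_0$ even. It adaptively requests one sample from each of the sources $m_1,\dots,m_N$, and outputs $\hat\theta$. Its excess risk is $\mathrm{ER}=\|\hat\theta-Bw_0\|^2$.

**Assumption 2.1.** Every task satisfies $\sigma_m^2\ge1$ and $\sigma_m^2+\|w_m\|^2\le2$. Also $d\ge K^2$, and $d$ exceeds an absolute constant.

After rescaling, this includes a common noise level $\sigma$ with $\|w_m\|\le\sigma$. We assume nothing about $\sigma_{\min}(W)$, and $w_0$ need not lie in the span of the sources.

**Definition 2.2 (Local minimax risk).** Let $\mathfrak N(\mathcal L)$ consist of all lists of $2M$ sources that satisfy Assumption 2.1 and contain the sources of $\mathcal L$, in any order. Define
$$\mathcal R(N)=\inf_{\text{learners with budget }N}\ \sup_{B,\ \mathcal L'\in\mathfrak N(\mathcal L)}\mathbb E\,\mathrm{ER}.$$

The learner in this infimum may be tailored to $\mathcal L$ and $w_0$. We only require that its guarantee survive when the list is doubled. This stops it from recognizing a rare source by an accidental fingerprint, such as an unusual noise level.

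**Notations.** We write $\|u\|_T^2=u^\top Tu$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Traps and Their Relation to Task Relevance

Think of a positive definite $T\in\mathbb R^{K\times K}$ as the information collected about $B$, with $n$ samples of head $w$ contributing $nww^\top$. Put
$$\mathrm{val}(T)=d\,w_0^\top(dI+T)^{-1}w_0,\qquad R_T=T(dI+T)^{-1}.$$
Informally, $\mathrm{val}(T)$ is the target error in state $T$, and a head component $v$ takes $1/\|v\|_{R_T}^2$ samples to notice. Heads with $N\|s\|_{T^{-1}}^2\le1$ are too weak to more than double $T$ within $N$ samples. The visible distance of $w$ from such heads is
$$D_{T,N}(w)=\min\{\|w-s\|_{R_T}:\ N\|s\|_{T^{-1}}^2\le1\}.$$

**Definition 3.1.** The matrix $T$ is an $(N_1,N_2)$-*trap* if
$$T\succeq\sqrt d\,I+n_0w_0w_0^\top\qquad\text{and}\qquad\frac1M\sum_{m=1}^MD_{T,N_1}(w_m)^2\le\frac1{N_2}.$$
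Let $\rho(N_1,N_2)$ be the supremum of $\mathrm{val}(T)$ over such traps, and let $\rho(N)=\rho(N,N)$.

Here $N_1$ is a budget for learning and $N_2$ a budget for searching. Large multiples of $I$ are always traps, and $\rho$ is nonincreasing in both arguments. It depends on the list only through the empirical distribution of the heads.

Every relevance vector gives an upper bound on $\rho$. Its $\ell_1$ norm pays for learning and its $\ell_2$ norm pays for searching.

**Proposition 3.2.** Let $W\nu=w_0$ and $N_1\ge4d\|\nu\|_1^2/\varepsilon^2$. Then $\rho(N_1,N_2)\le\varepsilon^2$ under either condition:

(a) $N_2\ge4\chi M\|\nu\|_2^2/\varepsilon^2$, where $\chi=1+\min\{\sqrt d,\ d/(n_0\varepsilon^2)\}$.

(b) $N_2\ge8M\sqrt d/\gamma^2$, where $\gamma=\min_{\|u\|=1}\max_{m\ge1}|\langle u,w_m\rangle|$.

**Example: sources with no relevance can be essential.** Let $K=1$ and $n_0w_0^2\le\sqrt d$. A fraction $d^{-2}$ of the sources are strong, with head $1$. Half are weak, with head $d^{-1/2}$. The rest have head $0$. The relevance vector of least $\ell_1$ norm ignores the weak sources.

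Take $N=16d^2$. The weak sources rule out every trap $T\le4d$, and the strong ones rule out $4d<T\le4d^2$. Hence $\rho(16d^2)\le w_0^2/(4d)$. If the weak heads are set to zero, $T=2\sqrt d$ remains a trap up to $N=d^{5/2}/2$. If instead the strong heads are set to zero, the same accuracy needs $N\gtrsim d^3$. The weak sources supply the rough representation that is used to find the strong ones.

### 3.1 Proof of Proposition 3.2

Suppose a trap has $V=\mathrm{val}(T)>\varepsilon^2$. Write $w_m=s_m+v_m$, where $s_m$ attains $D_{T,N_1}(w_m)$. Let $u=d(dI+T)^{-1}w_0$. Then $\langle u,w_0\rangle=V$ and $d\|u\|^2+\|u\|_T^2=dV$. In particular $|\langle u,s_m\rangle|\le\sqrt{dV/N_1}$.

(a) We have $\|u\|_{T^{-1}}^2\le V/\sqrt d$ and $\|u\|_{T^{-1}}^2\le\|w_0\|_{T^{-1}}^2\le1/n_0$. Since $R_T^{-1}=I+dT^{-1}$, this gives $\|u\|_{R_T^{-1}}^2\le\chi V$. By Cauchy–Schwarz,
$$V=\sum_m\nu_m\langle u,s_m+v_m\rangle\le\|\nu\|_1\sqrt{dV/N_1}+\|\nu\|_2\sqrt{\chi VM/N_2}\le\varepsilon\sqrt V,$$
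a contradiction.

(b) Since $R_T^{-1}\preceq2\sqrt d\,I$, we have $\|v_m\|^2\le2\sqrt d\,M/N_2\le\gamma^2/4$. So $h=\max_{m\ge1}|\langle u,w_m\rangle|$ satisfies $h\le\sqrt{dV/N_1}+h/2$. Then $V\le\|\nu\|_1h\le\varepsilon\sqrt V$, again a contradiction. ∎

## 4 Main Algorithm and Theory

The algorithm never estimates relevance. It repeatedly looks for a source that would double its information in some direction.

The *sketch* of $n$ samples $(X,Y)$ from one task is $z=X^\top Y/\|Y\|\in\mathbb R^d$. The algorithm stores a few sketches as the columns of a matrix $Z$. Set
$$\iota=\log\frac{dN_1N_2n_0}{\delta},\quad\kappa=C_0\sqrt{K\iota},\quad\tau=10\kappa\sqrt d,\quad\Gamma=\lceil C_1K\iota\rceil,\quad L=\lceil\log_2(32N_2)\rceil,$$
where first $C_1$ and then $C_0$ are chosen to be large absolute constants.

Let $H=Z^\top Z-(d-\tau)I$ and $\omega=\frac1{10}\sqrt{n/N_1}$. A sketch $z$ of $n$ samples *passes* if either
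$$z^\top Z\,(4\kappa^2Z^\top Z+\omega^2H^2)^{-1}Z^\top z>2\tag{1}$$
or
$$\|z\|^2-d-z^\top ZH^{-1}Z^\top z>\tau(1+\omega^2).\tag{2}$$
A test involving a singular matrix fails. Test (1) uses the current representation, and test (2) detects directions that it misses.

**Algorithm 1 (Screen and acquire).** Input: integers $K,N_1,N_2$ and a confidence level $\delta$.

1. Let $Z$ be the sketch of the first half of the target sample.
2. Repeat for at most $\Gamma$ epochs:
   - For $j=1,\dots,L$, draw $M_j=\lceil64LN_22^{-j}\log(4\Gamma/\delta)\rceil$ sources uniformly with replacement. Sketch each from $n_j=\lceil10^4\kappa^2\rceil2^j$ fresh samples.
   - If no sketch passes, leave the loop.
   - Otherwise choose a source that passed, sketch $3600N_1$ fresh samples from it, and append this sketch to $Z$.
3. Run least squares over the column span of $Z$ on the second half of the target sample. Return the projection of the solution onto the unit ball.

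### 4.1 Theoretical results

**Theorem 4.1 (Upper bound).** Let $N_1\ge d$, $\delta\le1/2$ and $\min\{d,n_0\}\ge CK\iota$. Algorithm 1 uses at most $C(K\iota N_1+K^2\iota^5N_2)$ source samples. For every list, target and $B$, with probability at least $1-\delta$,
$$\mathrm{ER}\le36\,\rho(N_1,N_2)+CK\iota/n_0.$$

**Theorem 4.2 (Lower bound).** For every list, every target and every $N\ge d$,
$$\mathcal R(N)\ge c\,\rho(N,CN).$$

**Theorem 4.3 (Instance optimality).** Let $N\ge d$, $\iota=\log(dNn_0)$ and $\min\{d,n_0\}\ge CK\iota$. For every list and target,
$$\mathcal R(N)\ge c\,\rho(CN)\qquad\text{and}\qquad\mathcal R(CK^2\iota^5N)\le36\,\rho(N)+CK\iota/n_0.$$

*Proof.* The first claim follows from Theorem 4.2 and monotonicity. An $(N,2N)$-trap for any $\mathcal L'\in\mathfrak N(\mathcal L)$ is an $(N,N)$-trap for $\mathcal L$. So the second follows from Theorem 4.1 with $\delta=1/n_0$, since $\mathrm{ER}\le4$ always. ∎

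**Discussion.** Suppose some learner tailored to the instance attains risk $\varepsilon^2$ on $\mathfrak N(\mathcal L)$ with $N\ge d$ samples. Then Algorithm 1 attains $O(\varepsilon^2)$ with $\widetilde O(K^2N)$ samples. It needs $\widetilde O(K/\varepsilon^2)$ target samples, as in earlier work.

By Proposition 3.2, for every $\nu$ with $W\nu=w_0$ it suffices to use
$$\widetilde O\Big(Kd+\frac{Kd\|\nu\|_1^2}{\varepsilon^2}+K^2M\min\Big\{\frac{\chi\|\nu\|_2^2}{\varepsilon^2},\frac{\sqrt d}{\gamma^2}\Big\}\Big)$$
source samples. The last entry is a burn-in proportional to $\sqrt d$ per source, where earlier burn-ins are proportional to $d$. The example in Section 3 shows that $\rho$ can be polynomially better than even this bound.

### 4.2 Proof sketch

**Step 1: the algorithm stops only in a trap.** A source that passes doubles the determinant of the information matrix, which can happen only $O(K\iota)$ times. If the current state is not a trap up to a constant factor, some level $j$ finds a source that passes.

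**Step 2: no learner leaves a trap.** Split each head into a weak part $s$ and a hidden part $v$, and add decoys that have only the weak part. The number of decoys is proportional to $\|v\|_{R_T}^2$, so knowing $s$ does not help to locate large hidden parts. All observations of weak parts can be simulated from one Gaussian observation of $B$. Given that observation, the remaining data are nearly indistinguishable from noise. The learner's information therefore stays below $6T$ with good probability.

## 5 Heavy-Tailed Lists and the Need for Many Epochs

Let $K=1$, $n_0w_0^2\le\sqrt d$, $0<\zeta\le d^{-1/2}$ and $\beta>2$. A *$\beta$-list* has $\sigma_m^2+w_m^2=2$ for every source, and each head is zero or has modulus at least $\zeta$. The fraction $p(a)$ of sources with $|w_m|\ge a$ satisfies
$$\tfrac14(\zeta/a)^\beta\le p(a)\le\tfrac12(\zeta/a)^\beta\qquad(\zeta\le a\le1).$$
Measure the budget by $S=N\zeta^2$. In the lower bounds of this section, $B$ is uniformly random and the list is only shuffled. No sources are added.

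**Theorem 5.1 (Learning curve).** With constants depending only on $\beta$,
$$\rho(N)\asymp\begin{cases}w_0^2,&S\le c\sqrt d,\\ w_0^2\min\{1,\ dS^{-\beta/(\beta-2)}\},&C\sqrt d\le S\le\zeta^{2-\beta}.\end{cases}$$
A learner that fixes its requests before seeing source data has $\mathbb E\,\mathrm{ER}\ge cw_0^2\min\{1,d/S\}$.

For $\beta=3$ and small $\zeta$, a constant-factor increase in the budget takes $\rho$ from order $w_0^2$ to order $w_0^2/\sqrt d$. After that it falls like $N^{-3}$.

An *$r$-epoch learner* makes its requests in $r$ batches. Each batch depends only on the target sample and the earlier batches.

**Theorem 5.2 (Epochs).** On a $4$-list, every $r$-epoch learner has $\mathbb E\,\mathrm{ER}\ge cw_0^2$ whenever
$$\sqrt d\le S\le c\,r^{-3/2}\,d^{\frac12+\frac1{4r-2}}.$$

In contrast, Algorithm 1 reaches any fixed fraction of $w_0^2$ with $S=\widetilde O(\sqrt d)$, once $n_0w_0^2/\iota$ is large enough. A two-stage method needs $S\gtrsim d^{2/3}$. For $\zeta^2=1/d$, coming within polylogarithmic factors of the optimum requires $\Omega(\log d/\log\log d)$ epochs. Algorithm 1 uses $O(\log d)$.

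## 6 Conclusion and future work

Traps characterize the source sample complexity of each instance, and repeated feedback between learning and selection is necessary to attain it. Three limitations remain. The bounds differ by a factor $\widetilde O(K^2)$. The inputs are isotropic Gaussian. The lower bound uses task-specific noise levels, although Remark E.3 removes this need when all sources are weak. With strong sources and a known common noise level, the label variance reveals $\|w_m\|$, and we claim only the upper bound.

## A Appendix structure

Appendices B and C collect notation and common facts. Appendices D and E prove Theorems 4.1 and 4.2. Appendix F proves the results of Section 5.

## B Notation

- We write $R=R_T$ when $T$ is clear. Then $R^{-1}=I+dT^{-1}$, so $R^{-1}\preceq2\sqrt d\,I$ whenever $T\succeq\sqrt d\,I$.
- For a sketch $z$, put $a=B^\top z$ and $g=z-Ba$. Likewise $A=B^\top Z$ and $G=Z-BA$.
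- For a unit vector $u\in\mathbb R^K$, put $b=Bu$ and $B^\circ=B-bu^\top$. If $B$ is uniformly distributed, then given $B^\circ$ the vector $b$ is uniform on the unit sphere of $\mathrm{range}(B^\circ)^\perp$. This space has dimension $d'=d-K+1\ge d/2$.

## C Commonly used claims

**Claim C.1.** Let $s$ attain $D=D_{T,N}(w)$, and put $v=w-s$ and $u=Rv$. Then
$$\|s\|^2+\|v\|^2\le\|w\|^2\qquad\text{and}\qquad\langle u,w\rangle=\|u\|_T/\sqrt N+D\|u\|_{R^{-1}}.$$

*Proof.* Use a common eigenbasis of $T$ and $R$. Each $s_i$ lies between $0$ and $w_i$, since otherwise clipping it preserves feasibility and lowers the objective. So $\langle s,v\rangle\ge0$, which gives the first claim. By first-order optimality, $s$ maximizes $\langle u,\cdot\rangle$ on the ellipsoid, so $\langle u,s\rangle=\|u\|_T/\sqrt N$. Finally $\langle u,v\rangle=D^2$ and $\|u\|_{R^{-1}}=D$. ∎

We use the following standard facts. For the first two, see Vershynin (2018, Chapter 4).

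- **(F1)** A standard Gaussian $p\times k$ matrix $\Xi$ satisfies $\|\Xi^\top\Xi-pI\|\le C(\sqrt{p(k+x)}+k+x)$ with probability at least $1-2e^{-x}$.
- **(F2)** The unit sphere in $\mathbb R^p$ has a $\frac12$-net of size at most $5^p$ and a $\frac14$-net of size at most $9^p$. Maximizing over them recovers, within a factor $2$, the norm of a vector and of a symmetric matrix, respectively.
- **(F3)** If $b$ is uniform on that sphere and $\|e\|\le1$, then $\mathbb E\exp(p\langle e,b\rangle^2/4)\le\sqrt2$, by comparison with Gaussian moments.
- **(F4)** Let $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1)$ be jointly Gaussian with $\mathbb E[yx]=\psi$, where $\|\psi\|<1$. Let $L_\psi$ be their density relative to the independent law. Under the independent law, $\mathbb E[L_\psi L_{\psi'}]=1/(1-\langle\psi,\psi'\rangle)$, by Mehler's formula.

We also use $(1-x)^{-1/2}\le e^x$ for $0\le x\le\frac12$.

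## D Analysis for Theorem 4.1

The hypotheses allow us to assume $10\kappa\le\sqrt d$, so that $100\kappa^2\le\tau\le d$. Screening in one epoch costs $\sum_jM_jn_j\le CK\iota^4N_2$ samples. Multiplying by $\Gamma$ and adding the acquisitions gives the sample bound.

**Step 1: a good event.** Consider $n$ samples with head $w$ and label variance $V\in[1,2]$. Given $Y$,
$$z\sim\mathcal N\big(\lambda Bw,\ I-Bww^\top B^\top/V\big),\qquad\lambda=\|Y\|/V.$$
So $a=\lambda w+\eta$, where $\eta$ is centered Gaussian with covariance at most $I_K$, and $\lambda^2\sim\chi_n^2/V$. Whichever source is sampled, $g\sim\mathcal N(0,I-BB^\top)$ independently of the past. Thus $[G,g]$ is a standard Gaussian matrix in dimension $d-K$ with at most $\Gamma+2$ columns.

There are at most $e^{C\iota}$ sketches, each with $n\ge\kappa^2$. By (F1), Gaussian tail bounds and a union bound, with probability at least $1-\delta/4$ every sketch satisfies
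$$n/4\le\lambda^2\le2n,\qquad\|\eta\|\le\kappa,\qquad\big\|[G,g]^\top[G,g]-dI\big\|\le\kappa\sqrt d=\tau/10.\tag{3}$$
Here $G$ refers to the matrix stored when the sketch is drawn. Assume (3) from now on, and define
$$T=\tau I+AA^\top,\qquad H_0=\tau I+A^\top A,\qquad\ell=\|w\|_{T^{-1}}.$$

Since $\|H-H_0\|\le\tau/10$, every vector $\alpha\ne0$ satisfies
$$\frac{\|H\alpha\|}{\|H_0\alpha\|}\in[0.9,1.1],\qquad\frac{\|Z\alpha\|^2}{\|A\alpha\|^2+d\|\alpha\|^2}\in[0.9,1.1].\tag{4}$$
The off-diagonal block in (3) gives $\|G^\top g\|\le\kappa\sqrt d$. Hence
$$|\langle Z\alpha,z\rangle-\lambda\langle A\alpha,w\rangle|\le\kappa\|A\alpha\|+\kappa\sqrt d\,\|\alpha\|\le2\kappa\|Z\alpha\|.\tag{5}$$

Let $q$ be the Schur complement of $H$ in $[Z,z]^\top[Z,z]-(d-\tau)I$. Test (2) reads $q>\tau(2+\omega^2)$. By (3), this matrix lies between $0.9$ and $1.1$ times $\tau I+[A,a]^\top[A,a]$. The Schur complement of the latter is $\tau(1+\|a\|_{T^{-1}}^2)$. Schur complements are monotone, and $\kappa/\sqrt\tau\le0.1$. Therefore
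$$\frac{q}{\tau(1+\|a\|_{T^{-1}}^2)}\in[0.9,1.1],\qquad\big|\|a\|_{T^{-1}}-\lambda\ell\big|\le0.1.\tag{6}$$

**Step 2: the tests.** The left side of (1) equals
$$\max_{\alpha\ne0}\frac{\langle Z\alpha,z\rangle^2}{4\kappa^2\|Z\alpha\|^2+\omega^2\|H\alpha\|^2}.$$

**Lemma D.1.** If a sketch passes, then $\ell\ge1/(25\sqrt{N_1})$.

*Proof.* Under (1), some $\alpha$ has $|\langle Z\alpha,z\rangle|>2\kappa\|Z\alpha\|+\omega\|H\alpha\|$. By (4) and (5), $\lambda|\langle A\alpha,w\rangle|>0.9\omega\|H_0\alpha\|$. Also $|\langle A\alpha,w\rangle|\le\ell\|A\alpha\|_T\le\ell\|H_0\alpha\|$. So $\lambda\ell>0.9\omega$.

Under (2), relation (6) gives $\|a\|_{T^{-1}}^2>0.8(1+\omega^2)\ge0.4(1+\omega)^2$, and then $\lambda\ell>0.6\omega$. In both cases the claim follows from $\lambda\le\sqrt{2n}$. ∎

**Lemma D.2.** If $D=D_{T,N_1}(w)$ satisfies $\sqrt n\,D\ge100\kappa$, the sketch passes.

*Proof.* Take $u\ne0$ from Claim C.1. Since $\lambda\ge\sqrt n/2$,
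$$\tfrac12\lambda\langle u,w\rangle\ge2.5\,\omega\|u\|_T+25\kappa\|u\|_{R^{-1}}.\tag{7}$$
Put $p=T^{-1}u$ and $\alpha=A^\top p$, so that $u=A\alpha+\tau p$. One of these two terms accounts for at least half of $\langle u,w\rangle$.

Suppose $\langle A\alpha,w\rangle\ge\frac12\langle u,w\rangle$. We have $\|A\alpha\|=\|(I-\tau T^{-1})u\|\le\|u\|$ and $\|\alpha\|\le\|u\|_{T^{-1}}$. We also have $H_0\alpha=A^\top u$. By (4), $\|Z\alpha\|\le1.1\|u\|_{R^{-1}}$ and $\|H\alpha\|\le1.1\|u\|_T$. Now (5) and (7) give
$$\langle Z\alpha,z\rangle\ge2\omega\|H\alpha\|+18\kappa\|Z\alpha\|,$$
so (1) holds.

Suppose instead that $\tau\langle p,w\rangle\ge\frac12\langle u,w\rangle$. We have $\langle p,w\rangle\le\ell\|p\|_T$, $\|u\|_T\ge\tau\|p\|_T$ and $\|u\|_{R^{-1}}\ge\sqrt d\,\|p\|_T$. So (7) gives $\lambda\ell\ge2.5\omega+2.5$. By (6), $q\ge0.9\tau(1+(2.5\omega+2.4)^2)$, and (2) holds. ∎

**Step 3: termination in a trap.** An appended sketch has $\lambda\ge30\sqrt{N_1}$. By Lemma D.1 and (6), it has $\|a\|_{T^{-1}}\ge1$, so it at least doubles $\det T$. On the other hand,
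$$1\le\frac{\det T}{\tau^K}\le\big(1+\|A\|_F^2/\tau\big)^K\le e^{CK\iota}.$$
This $C$ does not depend on $C_0$ or $C_1$, because $\Gamma+1\le d$ and $\kappa^2\le d$. For large $C_1$, the loop therefore ends with an epoch in which nothing passes.

Suppose an epoch starts with $\frac1M\sum_mD_m^2>1/(16N_2)$, where $D_m=D_{T,N_1}(w_m)\le1$. Let $p_j$ be the fraction of sources with $D_m^2\ge2^{-j}$. Then
$$\frac1{16N_2}<2^{-L}+\sum_{j=1}^L2^{1-j}p_j,$$
so $p_j>2^j/(64LN_2)$ for some $j$. With conditional probability at least $1-\delta/(4\Gamma)$, level $j$ draws such a source. Its sketch passes by Lemma D.2. Outside a further event of probability $\delta/4$, the final $T$ thus satisfies $\frac1M\sum_mD_m^2\le1/(16N_2)$.

The first column $a_0$ of $A$ comes from $n_0/2$ target samples. So (3) gives $n_0w_0w_0^\top\preceq16a_0a_0^\top+16\kappa^2I$, and hence $16T\succeq\sqrt d\,I+n_0w_0w_0^\top$. Replacing $T$ by $16T$ enlarges the ellipsoid, and $R_{16T}\preceq16R_T$. Therefore $16T$ is an $(N_1,N_2)$-trap.

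**Step 4: the risk.** By (3) and $\tau\le d$,
$$\min_\alpha\|Bw_0-Z\alpha\|^2\le1.1\min_\alpha\big(\|w_0-A\alpha\|^2+d\|\alpha\|^2\big)=1.1\,d\,w_0^\top(dI+AA^\top)^{-1}w_0\le2.2\,\mathrm{val}(T).$$
Since $\mathrm{val}(T)\le16\,\mathrm{val}(16T)$, this is at most $36\rho(N_1,N_2)$.

The last regression has at most $\Gamma+1$ standard Gaussian covariates. The omitted part of the signal acts as independent Gaussian noise, and the total noise variance is at most $2$. By (F1) and a $\chi^2$ tail bound, the squared estimation error is at most $CK\iota/n_0$ with probability at least $1-\delta/2$. Projecting onto the unit ball cannot increase the error. ∎

## E Analysis for Theorem 4.2

Throughout this appendix, $B$ is uniformly distributed and independent of a random list.

### E.1 Little information implies large risk

**Lemma E.1.** Fix $T\succeq n_0w_0w_0^\top$. If a learner satisfies $\sum_tw_{m_t}w_{m_t}^\top\preceq T$ with probability at least $3/4$, then $\mathbb E\,\mathrm{ER}\ge c\,\mathrm{val}(T)$.

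*Proof.* We may assume $w_0\ne0$. Let $u$ be the unit vector along $(dI+T)^{-1}w_0$. Put $J=\|u\|_T^2$, $h=\langle u,w_0\rangle$ and $\Delta^2=1/(4(d+J))$. Then $\mathrm{val}(T)=dh^2/(d+J)$.

Condition on the list and on $B^\circ$. Choose $\lfloor d'/2\rfloor$ orthogonal planes in $\mathrm{range}(B^\circ)^\perp$, and let $b_j$ be the component of $b$ in plane $j$. The component of $Bw_0$ in that plane is $hb_j$.

If $\|b_j\|\ge\Delta/2$, obtain $b'$ from $b$ by rotating $b_j$, in a fixed orientation, through the smallest angle that gives $\|b'-b\|=\Delta$. Otherwise put $b'=b$. This map preserves the uniform law. The first case has probability $(1-\Delta^2/4)^{(d'-2)/2}\ge31/32$.

Halt the learner just before $\sum_t\langle u,w_{m_t}\rangle^2$ would exceed $J$. Let $\pi(b)$ be the conditional probability of halting, so that $\mathbb E\pi(b)\le1/4$. By the chain rule, the KL divergence between the halted transcripts under $b$ and $b'$ is at most
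$$\tfrac12\Delta^2(J+n_0h^2)\le\tfrac14.$$
By Pinsker's inequality, the full transcripts have total variation distance $\mathrm{TV}\le0.36+\pi(b)+\pi(b')$.

In the first case, the risks in plane $j$ under $b$ and $b'$ sum to at least $\frac12h^2\Delta^2(1-\mathrm{TV})$. After averaging, the risk in each plane is at least
$$\tfrac14h^2\Delta^2\big(0.64\cdot\tfrac{31}{32}-\tfrac12\big)=0.03\,h^2\Delta^2.$$
Summing over the planes proves the lemma. ∎

### E.2 Hidden parts are not found

**Lemma E.2.** Fix $T\succeq\sqrt d\,I+n_0w_0w_0^\top$ and $\mu\in(0,1]$. Suppose each source head is split as $w_m=s_m+v_m$ with $\|v_m\|\le1$. Let $\mathcal G$ be partial information about the split list that determines every $s_m$ and every $\sigma_m^2+\|v_m\|^2$. Assume that for all $m$,
$$\|s_m\|_{T^{-1}}^2\le1/d,\qquad\mathbb E\big[\|v_m\|_R^2\mid\mathcal G\big]\le\mu/N.$$
A learner makes at most $N$ requests and sees the answers to the first $h$ of them, where it may choose $h$ adaptively. Then
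$$\mathbb P\Big(\sum_{t\le h}\|s_{m_t}\|_{T^{-1}}^2\le1\ \text{ and }\ \sum_t\|v_{m_t}\|_R^2>1\Big)\le C\mu^{1/3}+e^{-d/4}.$$

*Proof.* **Step 1: simulate the weak parts.** Using independent noises, split a label as $y=y'+y''$, where
$$y'=\langle Bs,x\rangle+\mathcal N(0,\tfrac12),\qquad y''=\langle Bv,x\rangle+\mathcal N(0,\sigma^2-\tfrac12).$$
The variance $\varsigma^2$ of $y''$ is determined by $\mathcal G$. It satisfies $\varsigma^2\ge\frac12$ and $\|v\|^2/\varsigma^2\le\frac23$.

A simulator receives $\mathcal G$, the target sample, and one observation
$$U_0\sim\mathcal N(\vartheta,I_{dK}),\qquad\vartheta=\mathrm{vec}\big(B(50T)^{1/2}\big).$$
It runs the learner, but for each answered request it receives only $(x_t,y_t'')$. Define
$$f_t=\sqrt2\,\mathrm{vec}\big(x_ts_{m_t}^\top(50T)^{-1/2}\big),\qquad F_t=I-\sum_{i\le t}f_if_i^\top.$$
If $F_t$ is not positive definite, the simulator halts. Otherwise it sets
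$$o_t=f_t^\top F_{t-1}^{-1}U_{t-1}+\mathcal N\big(0,\,1-f_t^\top F_{t-1}^{-1}f_t\big),\qquad U_t=U_{t-1}-f_to_t,$$
and gives the learner the label $o_t/\sqrt2+y_t''$.

Suppose that $U_{t-1}\sim\mathcal N(F_{t-1}\vartheta,F_{t-1})$ given $B$, the list and the transcript so far. Computing means and covariances shows that $o_t\sim\mathcal N(\langle f_t,\vartheta\rangle,1)$ and $U_t\sim\mathcal N(F_t\vartheta,F_t)$, and that they are conditionally independent. Since $\langle f_t,\vartheta\rangle=\sqrt2\langle Bs_{m_t},x_t\rangle$, induction shows that the simulation is exact until it halts.

Let $\lambda_t=\|s_{m_t}\|_{T^{-1}}^2$ for answered requests, reset to zero from the moment the running sum would exceed $1$. These weights are chosen before $x_t$ is drawn and are at most $1/d$. So for every unit vector $e$,
$$\mathbb E\exp\Big(\frac d4\sum_t\lambda_t\langle e,x_t\rangle^2\Big)\le e^{d/2}.$$
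By (F2), $\|\sum_t\lambda_tx_tx_t^\top\|\le24$ except with probability $9^de^{d/2-3d}\le e^{-d/4}$. Before any reset, $f_tf_t^\top\preceq\frac{\lambda_t}{25}I_K\otimes x_tx_t^\top$.

Thus, outside this exceptional event, the simulator does not halt when $\sum_{t\le h}\|s_{m_t}\|_{T^{-1}}^2\le1$. It remains to bound, for the simulator, the probability of
$$\mathcal E=\Big\{\sum_t\|v_{m_t}\|_R^2>\mu^{2/3}\Big\}.$$

**Step 2: compare with blank answers.** Call an answer *blank* if $y''\sim\mathcal N(0,\varsigma^2)$ is independent of $x$. Under the law $Q$, all answers are blank. Under $P$, answer $t$ is genuine if $\sum_{i\le t}\|v_{m_i}\|_R^2\le\mu^{2/3}$, and blank otherwise. Passing from the real experiment to $P$ does not change the probability of $\mathcal E$.

Under $Q$, the requests are independent of the hidden parts given $\mathcal G$. Markov's inequality gives $Q(\mathcal E)\le\mu^{1/3}$.

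Let $\mathcal F_t$ be generated by the whole split list, $\mathcal G$, the target sample, $U_0$, all internal randomness, and the answers up to time $t$. Put
$$\Lambda_t=\big\|\mathbb E_P[BR^{-1}B^\top\mid\mathcal F_t]\big\|.$$
This is the norm of a martingale, so it is a submartingale.

Consider a genuine answer at time $t$. Let $\psi=Bv_{m_t}/\varsigma$ and $\Psi=\mathbb E_P[\psi\psi^\top\mid\mathcal F_{t-1}]$. Let $\psi'$ be an independent copy of $\psi$ given $\mathcal F_{t-1}$. By (F4) and $\|\psi\|^2\le\frac23$, the conditional $\chi^2$ divergence of this answer from a blank is
$$\mathbb E\frac{\langle\psi,\psi'\rangle}{1-\langle\psi,\psi'\rangle}\le\|\mathbb E\psi\|^2+3\|\Psi\|_F^2\le3\|\Psi\|\le6\|v_{m_t}\|_R^2\,\Lambda_{t-1}.$$
The last step uses $vv^\top\preceq\|v\|_R^2R^{-1}$ and $\varsigma^2\ge\frac12$.

The weights $\|v_{m_t}\|_R^2$ of genuine answers are $\mathcal F_{t-1}$-measurable and sum to at most $\mu^{2/3}$. The chain rule and the submartingale property give, on $\mathcal F_N$,
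$$\mathrm{KL}(P\,\|\,Q)\le6\mu^{2/3}\,\mathbb E_P\Lambda_N.$$
By Pinsker's inequality, the lemma follows once we show that $\mathbb E_P\Lambda_N\le C$.

**Step 3: bound the posterior.** Let $e$ be an $\mathcal F_N$-measurable unit top eigenvector of the matrix defining $\Lambda_N$. Then
$$\mathbb E_P\Lambda_N=\mathbb E_P\|B^\top e\|_{R^{-1}}^2\le1+d\,\mathbb E_P\|T^{-1/2}B^\top e\|^2.$$

Fix a unit vector $u$, and let $J=\|u\|_T^2\ge\sqrt d\ge K$. Let $P^\circ$ be the same experiment with $B^\circ$ in place of $B$ in every observation, and with unchanged noise variances. We bound the moment of order $6/5$ of $dP/dP^\circ$ under $P^\circ$, given $B$.

- The observation $U_0$ has squared mean shift $50J$, and contributes a factor $e^{6J}$.
- A sample with head $w$ and noise variance at least $\frac12$ contributes at most $(1-0.48\langle u,w\rangle^2)^{-1/2}\le e^{0.48\langle u,w\rangle^2}$.

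The terms $\langle u,w\rangle^2$ sum to at most $J$ over the target sample. Over genuine answers, whose heads are the $v_{m_t}$, they sum to at most $2\sqrt d\le2J$ on every path. So the moment is at most $e^{8J}$.

Under $P^\circ$, the vectors $e$ and $b$ are independent given $B^\circ$. Hölder's inequality and (F3) give
$$\mathbb E_P\exp\big(d\langle e,Bu\rangle^2/48\big)\le(e^{8J})^{5/6}\,2^{1/12}\le e^{7J}.$$
For a unit vector $p$, take $u$ along $T^{-1/2}p$ and apply Jensen's inequality with exponent $K/J\le1$. This yields
$$\mathbb E_P\exp\big(Kd\,\langle T^{-1/2}B^\top e,p\rangle^2/48\big)\le e^{7K}.$$
Sum over a $\frac12$-net of size at most $5^K$ and take logarithms. We obtain $d\,\mathbb E_P\|T^{-1/2}B^\top e\|^2\le192(7+\log5)$. ∎

### E.3 Proof of Theorem 4.2

Choose an absolute constant $\mu$ for which the bound of Lemma E.2 is at most $1/4$. Let $T$ be an $(N,N/\mu)$-trap, and split $w_m=s_m+v_m$ as in Claim C.1.

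For each $m$, add $k_m=\lfloor N\|v_m\|_R^2/\mu\rfloor$ decoys. Each has head $s_m$, hidden part $0$ and noise variance $\sigma_m^2+\|v_m\|^2$. They satisfy Assumption 2.1 by Claim C.1. The trap condition gives $\sum_mk_m\le M$. Fill the list to length $2M$ with zero heads of noise variance $1$, and shuffle it uniformly. The result lies in $\mathfrak N(\mathcal L)$.

Source $m$ and its decoys form one group, and the filler sources form another. Let $\mathcal G$ reveal the group of every position. At a position in group $m$, the conditional mean of $\|v\|_R^2$ is
$$\frac{\|v_m\|_R^2}{1+k_m}\le\frac\mu N.$$
Also $\|s_m\|_{T^{-1}}^2\le1/N\le1/d$, so $\sum_t\|s_{m_t}\|_{T^{-1}}^2\le1$ always.

By Lemma E.2, with probability at least $3/4$ we have $\sum_t\|v_{m_t}\|_R^2\le1$. On that event,
$$\sum_tw_{m_t}w_{m_t}^\top\preceq2T+2R^{-1}\preceq6T.$$
Lemma E.1 gives $\mathbb E\,\mathrm{ER}\ge c\,\mathrm{val}(6T)\ge(c/6)\,\mathrm{val}(T)$ for every learner. Taking the supremum over traps finishes the proof. ∎

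**Remark E.3 (Common noise).** Suppose all sources share a noise level $\sigma$ and satisfy $\|w_m\|^2\le d^{-1/2}$. Give the added sources this same noise level, and give blanks variance $\sigma^2-\frac12$. The mismatch in label variance adds at most $\|v\|^4\le2\|v\|_R^2$ to each KL term in Step 2. The rest of the proof is unchanged. So for such lists, Theorem 4.2 holds within the common-noise model.

## F Analysis for Section 5

### F.1 Proof of Theorem 5.1

A scalar $T\ge\sqrt d+n_0w_0^2$ is an $(N,N)$-trap exactly when $\Phi(T)\le1$, where
$$\Phi(T)=\frac{NT}{T+d}\cdot\frac1M\sum_m(|w_m|-a)_+^2,\qquad a=\sqrt{T/N}.$$
Integrating the tail bounds the average by $C\zeta^2\min\{1,(\zeta/a)^{\beta-2}\}$. For $a\le\frac12$, the average is at least $\bar a^2p(2\bar a)$ with $\bar a=\max\{a,\zeta\}$, which has the same order. Hence $\Phi\le C\widetilde\Phi$ everywhere and $\Phi\ge c\widetilde\Phi$ for $T\le N/4$, where
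$$\widetilde\Phi(T)=S\min\{1,T/d\}\min\{1,(S/T)^{\beta/2-1}\}.$$

If $S\le c\sqrt d$, then $T=2\sqrt d$ is a trap. So $w_0^2/2\le\rho(N)\le w_0^2$.

In the second range, let $T_*=S^{\beta/(\beta-2)}$, which is at most $N$. Since $\widetilde\Phi(T)\le(T_*/T)^{\beta/2-1}$, the value $\max\{d,C'T_*\}$ is a trap for large $C'$. This gives the lower bound on $\rho$.

For the upper bound, fix a small $c'\le\frac14$. If $c'T_*<d$, use $\rho\le w_0^2$. Otherwise both
$$\widetilde\Phi(\sqrt d)=S/\sqrt d\qquad\text{and}\qquad\widetilde\Phi(c'T_*)=\min\{S,(c')^{1-\beta/2}\}$$
exceed any prescribed constant, for suitable $C$ and $c'$. The function $\log\widetilde\Phi$ is concave in $\log T$, so $\Phi>1$ throughout $[\sqrt d,c'T_*]$. Every trap therefore exceeds $c'T_*$, and $\rho\le dw_0^2/(c'T_*)$.

Requests fixed in advance are independent of the shuffle, so $\mathbb E\sum_tw_{m_t}^2\le CS$. Markov's inequality and Lemma E.1 with $T=4CS+\sqrt d$ give the last claim. ∎

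### F.2 Proof of Theorem 5.2

Write $S=x\sqrt d$ with $x\ge1$. For a large constant $C_2$, set
$$T_1=4rS,\qquad T_{k+1}=C_2r^3x^2\,T_k.$$
For small $c$, the hypothesis gives $T_r=4r(C_2r^3)^{r-1}x^{2r-1}\sqrt d\le d$. It also forces $r\le d^{1/3}$.

Integrating the tail of a $4$-list gives
$$\frac1M\sum_mw_m^2\mathbf 1\{|w_m|\ge a\}\le\frac{\zeta^4}{a^2}\qquad(a\ge\zeta).\tag{8}$$
Let $I_k$ be the sum of $w_{m_t}^2$ over the first $k$ epochs. We show by induction that $\mathbb P(I_k>T_k)\le k/(4r)$. For $k=1$, inequality (8) gives $\mathbb EI_1\le S$, and Markov's inequality applies.

For the induction step, put $a^2=T_{k+1}/(2N)\ge\zeta^2$. Let $s_m=w_m\mathbf 1\{|w_m|\le a\}$ and $v_m=w_m-s_m$. Let $\mathcal G$ reveal the positions and heads of the sources with $0<|w_m|\le a$. All other positions have $s_m=0$ and $\sigma_m^2+v_m^2=2$, and they make up at least half of the list.

Apply Lemma E.2 with $T=T_k$ to the first $k+1$ epochs, leaving the last of them unanswered. Since $N=S/\zeta^2\ge d^{3/2}$, we have $s_m^2\le d^{-1/2}\le T_k/d$. By (8), we may take
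$$\mu=N\cdot\frac{T_k}d\cdot\frac{2\zeta^4}{a^2}=\frac4{C_2r^3}.$$
For large $C_2$, the exceptional probability in the lemma is at most $1/(4r)$. Outside that event, $I_k\le T_k$ implies $\sum_tv_{m_t}^2\le2\sqrt d$, and so
$$I_{k+1}\le Na^2+2\sqrt d\le T_{k+1}.$$
This completes the induction.

Thus $I_r\le d$ with probability at least $3/4$. Lemma E.1 with $T=d$ gives $\mathbb E\,\mathrm{ER}\ge cw_0^2$. ∎
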